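# Counting Bumps: a Sharp Power Limit for Diagonal-Mixture Thresholds in a Latent-Class Model of Multiple Testing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate-adaptive multiple testing gains power by letting the p-value threshold depend on side information. `AdaFDR` takes this threshold to be a sum of $K$ components: a log-linear slope and Gaussian bumps with diagonal covariance. We determine the cost of this choice in a model where the $d$ covariates of an alternative are independent, while those of a null share a bias of fixed size $\varepsilon\le 1/2$ and random sign. We prove a lower bound, uniform in $d$, on the false discoveries of every $K$-component threshold. Consider $N$ hypotheses with signal fraction $N^{-\beta}$, Gaussian effect size $\sqrt{2r\log N}$, and $K=N^\kappa$. However the threshold is fitted on the training fold, `AdaFDR` finds a vanishing fraction of the signals when

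$$\beta>\max\Big\{r+\frac{\varepsilon^2}{1-\varepsilon^2}\,\kappa,\ \ \kappa\log_2\frac1{1-\varepsilon}\Big\}.$$

For binary covariates with $d/\log N\to\infty$ this boundary is sharp: below it, some threshold in the family finds almost all signals. In this binary setting, $N^{o(1)}$ components therefore do not move the Benjamini-Hochberg boundary $\beta=r$. One non-diagonal bump, in contrast, finds almost all signals for every $\beta<1$ and $r>0$.

## Introduction

Large studies test many hypotheses at once and seek as many discoveries as a false discovery constraint permits. The Benjamini-Hochberg procedure (BH) [1] applies one threshold to all p-values. When each hypothesis also carries covariates, such as genomic annotations, a threshold that varies with them can do much better.

Zhang, Xia and Zou [2] proposed `AdaFDR` for this purpose. It learns a threshold on half of the hypotheses and rescales it on the other half, using a mirror estimate of the false discovery proportion (FDP). The main change from the earlier `NeuralFDR` [3] is the threshold family. A slope and a few diagonal Gaussian bumps replace the neural network, which makes fitting much faster. The authors report similar power on their benchmarks. Their theorem concerns FDP control, and leaves open how much power the smaller family can lose.

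In this paper, we show that it can lose asymptotically all of it, and we find how many components are needed to get it back. The obstruction lies in the family, so neither a better optimizer nor more training data removes it.

**Overview.** Our example has three classes of hypotheses. The covariates of the signals are unbiased. Those of the nulls are biased upward or downward by a fixed $\varepsilon\le1/2$. Theorem 1 bounds from below, in any dimension, the false discoveries of every sum of $K$ nonnegative product functions. Theorem 2 turns this into a phase boundary for sparse Gaussian signals. It also shows that both branches of the boundary are attained when the covariates are binary and $d/\log N\to\infty$.

**Related works.** Other covariate-adaptive procedures include IHW [4], AdaPT [5] and, for many covariates, SERA [6]. Existing power theory covers optimal unrestricted thresholds and weights [3,5,7] and the cost of masking data [8]. The covariate-free boundary $\beta=r$ is known [9,10], and Kotekal [11] studies side information in global detection. We know of no earlier lower bound for the mixture family of [2].

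The closest mathematical work is in the analysis of Boolean functions. Borell's reverse hypercontractive inequality [12,13] quickly bounds the *average threshold* under the null (Proposition 1), much as hypercontractivity limits locality-sensitive hashing [14]. This does not bound false discoveries, because a null is rejected at most once however large its threshold is. The second branch of our boundary shows that the corresponding bound on false discoveries is in fact false.

Very steep thresholds behave like unions of $K$ halfspaces. Kane's noise sensitivity bound $O(\sqrt{\varepsilon\log K})$ for such unions [15] is informative only for $\log K\lesssim1/\varepsilon$. Exponential lower bounds are also known for representing functions by nonnegative sums of products [16]. Theorem 1 differs in covering all $K$, all dimensions and all degrees of steepness, with sharp exponents.

Our proof borrows the critical index of a linear form [17], and the method of types and small Hamming corrections from information theory [18]. The two constructions adapt random covering codes [18] and Talagrand's random DNF [19,20].

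## Results

### A bump that is not aligned with the axes

Suppose each hypothesis has $d$ binary annotations, such as activity calls in $d$ cell types. For a signal, each annotation is on with probability $1/2$. For half of the nulls this probability is $(1+\varepsilon)/2$, and for the other half it is $(1-\varepsilon)/2$. The signals thus form a single bump in the number of active annotations. Each annotation taken alone has the same distribution for signals and nulls, so one-covariate plots show nothing.

Two exponents govern the problem:

$$\theta=\frac{\varepsilon^2}{1-\varepsilon^2},\qquad \zeta=\log_2\frac1{1-\varepsilon}.$$

Suppose that a $K$-component threshold is at least $\tau$ on half of the signals. A constant threshold achieves this while rejecting a fraction $\tau$ of the nulls. By Theorem 1, for fixed $\varepsilon\le 1/2$ the mixture rejects a fraction of at least

$$\min\{\tau K^{-\theta},\,K^{-\zeta}\}\cdot K^{-o(1)}.$$

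This bound does not depend on $d$, although the three classes can be separated with error exponentially small in $d$.

### The discovery boundary

Let the signals have frequency $N^{-\beta}$ and z-scores with mean $\sqrt{2r\log N}$. For binary covariates with $d/\log N\to\infty$, Theorem 2 gives the following.

| Threshold family | Almost all signals can be found when | Almost none can be found when |
|---|---|---|
| Constant | $\beta<r$ | $\beta>r$ |
| `AdaFDR`, $K=N^{o(1)}$ | $\beta<r$ | $\beta>r$ |
| `AdaFDR`, $K=N^{\kappa}$ | $\beta<\max\{r+\theta\kappa,\zeta\kappa\}$ | $\beta>\max\{r+\theta\kappa,\zeta\kappa\}$ |
| One non-diagonal bump, or two ReLU units | any $\beta<1$, $r>0$ | never |

For $r<\beta$, the critical number of components is therefore

$$K=N^{\min\{(\beta-r)/\theta,\ \beta/\zeta\}+o(1)}.$$

At $\varepsilon=0.3$, $\beta=0.6$ and $r=0.4$ the exponent exceeds $1.16$. The mixture then needs more components than there are hypotheses.

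The two branches come from different thresholds. The first covers the signals with many gently tilted components. The second uses a slope to remove one null class. That slope makes the threshold enormous on the other null class, so the components are arranged to miss nearly all of that class. The few nulls they hit cost only one false discovery each.

### A small number of components

For thresholds that never exceed 1, Proposition 1 gives explicit numbers at the population level. Take $\varepsilon=0.3$ and $\mathrm{Beta}(0.3,1)$ alternative p-values, with any number of covariates. Six components then give at most 8% more true discoveries than the best constant threshold. A gain of 32% needs at least about 700 components, and doubling needs more than $10^7$.

## Discussion

Diagonal covariances keep the number of parameters per component linear in $d$. In our example, the price is paid in the number of components. The remedy is simple once the direction is known: add the sum of the annotations as a covariate, or allow one non-diagonal bump. Theorem 1 also applies to thresholds built from $K$ axis-parallel bins, and to averages of axis-parallel trees with $K$ nonnegative leaves in total.

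The results have several limits. They concern a constructed model and do not contradict the experiments in [2]. The lower bound covers continuous covariates, but we prove sharpness only for binary ones. The matching constructions show that good thresholds exist, not that the `AdaFDR` optimizer finds them. The learner may not use the covariates of the test fold, since it could otherwise memorize individual hypotheses. Finally, we do not determine the boundary for $\varepsilon>1/2$.

## Methods

### Definitions and notations

Fix $\varepsilon\in(0,1/2]$. Let $\mu$ be a distribution on $\mathbb R$, and let $g:\mathbb R\to[-1,1]$ have mean zero under $\mu$. For $|m|\le1$, put $\mu_m=(1+mg)\mu$. The covariate vector $\mathbf x\in\mathbb R^d$ is generated as follows.

- For an alternative, its coordinates are i.i.d. from $\mu_0$.
- For a null, a fair sign $\xi$ is drawn, and the coordinates are then i.i.d. from $\mu_{\xi\varepsilon}$.

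The subscripts "alt" and "null" refer to these two laws. The *binary model* has $\mu$ uniform on $\{\pm1\}$ and $g(x)=x$. A continuous example has $\mu=\mathrm{Unif}[0,1]$ and $g(x)=2x-1$.

The triples $(P_i,\mathbf x_i,h_i)$, $i\le N$, are i.i.d., and $h_i=1$ (an alternative) has probability $\pi$. Given $h_i$, the p-value is independent of the covariates, and it is uniform when $h_i=0$. The independence assumptions of [2] therefore hold. A threshold $t$ rejects a null with probability $\mathbb E_{\rm null}[t\wedge1]$, where $\wedge$ denotes the minimum.

### Multiple testing via `AdaFDR`

Counting the slope as one of the $K$ components, the thresholds of [2] are

$$t(\mathbf x)=\exp(c_0+\mathbf u^T\mathbf x)+\sum_{k=1}^{K-1}\exp\big[c_k-(\mathbf x-\mathbf m_k)^T\mathrm{diag}(\mathbf s_k)(\mathbf x-\mathbf m_k)\big].\tag{1}$$

Let $\mathcal T_K$ be the class of all functions $\sum_{k\le K}\prod_{j\le d}t_{kj}(x_j)$ with measurable $t_{kj}:\mathbb R\to[0,\infty)$. It contains (1) after any coordinatewise preprocessing, such as quantile normalization or reordering of categories. On $\{\pm1\}^d$, the family (1) consists exactly of the sums of $K$ *log-linear* functions $\exp(w_0+\langle w,x\rangle)$.

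The hypotheses are split at random into two equal folds. We allow any learner that maps the training fold alone, preprocessing included, to some $t\in\mathcal T_K$. On the test fold, put

$$\mathrm D(\gamma)=\#\{i:P_i\le\gamma t(\mathbf x_i)\},\qquad \widehat{\mathrm{FD}}(\gamma)=\#\{i:P_i\ge1-\gamma t(\mathbf x_i)\}.$$

Call $\gamma>0$ *feasible* if $\widehat{\mathrm{FD}}(\gamma)\le\alpha \mathrm D(\gamma)$. The procedure rejects the largest set $\{i:P_i\le\gamma t(\mathbf x_i)\}$ with $\gamma$ feasible, or nothing if there is none. The folds then exchange roles. We write TPP for the proportion of alternatives that are rejected.

### Power limits

**Theorem 1.** *(Lower bound on false discoveries) There is a constant $C$, depending only on $\varepsilon\in(0,1/2]$, with the following property. Let $d,K\ge1$, $\tau>0$ and $a\in(0,1]$. If $t\in\mathcal T_K$ satisfies $\mathbb P_{\rm alt}(t\ge\tau)\ge a$, then*

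$$\mathbb E_{\rm null}[t\wedge1]\ \ge\ a\,\min\Big\{\tau\Big(\frac aK\Big)^{\theta},\Big(\frac aK\Big)^{\zeta}\Big\}\exp\Big(-C\log^{5/6}\frac{2K}{a}\Big).$$

**Theorem 2.** *(Discovery boundary) Fix $\varepsilon\in(0,1/2]$, $\alpha,\beta\in(0,1)$, $r>0$ and $\kappa\ge0$. Let $\pi=N^{-\beta}$, and let alternative p-values be $1-\Phi(Z)$ with $Z\sim\mathcal N(\sqrt{2r\log N},1)$. Put $\beta^*=\max\{r+\theta\kappa,\zeta\kappa\}$ and let $N\to\infty$.*

*(a) If $\beta>\beta^*$ and $K\le N^{\kappa+o(1)}$, then $\mathrm{TPP}\to0$ in probability, for every learner and every sequence of dimensions.*

*(b) In the binary model with $d/\log N\to\infty$, if $\beta<\beta^*$, there are nonrandom thresholds of the form (1) with $K\le N^\kappa$ for which $\mathrm{TPP}\to1$ in probability and $\mathrm{FDP}\le\alpha+o_P(1)$.*

*(c) In the same binary setting, these conclusions on TPP and FDP hold for all $\beta$ and $r$ with either of the thresholds*

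$$\exp\Big(-1-\frac1d\Big(\sum_jx_j\Big)^2\Big),\qquad \exp\Big(-1-\sqrt{\frac{\log N}{d}}\,\Big|\sum_jx_j\Big|\Big).$$

Part (a) holds for every feasible $\gamma$, so it also covers the variant in [2] that demands a minimum number of discoveries. Parts (b) and (c) concern the unmodified procedure.

**Proposition 1.** *(Consequence of Borell's inequality) Let $q=1-\varepsilon^2$. Every $t\in\mathcal T_K$ satisfies*

$$(\mathbb E_{\rm alt}\,t^q)^{1/q}\le K^\theta\,\mathbb E_{\rm null}\,t.$$

*Suppose also that $t\le1$, that alternative p-values are $\mathrm{Beta}(c,1)$ with $c\le q$, and that the expected number of false discoveries of $t$ is at most $\alpha$ times its expected number of discoveries. Then its expected number of true discoveries is at most $K^{\theta c/(1-c)}$ times that of the best constant threshold under the same constraint.*

# Supplemental Materials

## 1 Proofs and Auxiliary Lemmas

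Let $\nu_b$ be the law on $\{\pm1\}$ with mean $b\in[-1,1]$. For a sign $\xi$, let $R^b_\xi$ be the Markov kernel that leaves $\xi$ unchanged and turns $-\xi$ into $\xi$ with probability $\varepsilon(1+\xi b)$. It sends $\nu_b$ to $\nu_{b^\xi}$, where

$$b^\xi=b+\xi\varepsilon(1-b^2).$$

In particular, $R^0_\xi$ sends $\nu_0$ to $\nu_{\xi\varepsilon}$. Define

$$I(b)=\mathrm{KL}(\nu_b\|\nu_0),\qquad J_\xi(b)=\mathrm{KL}(\nu_{b^\xi}\|\nu_{\xi\varepsilon}),$$

$$H_\xi(b)=\sum_x\nu_b(x)\,\mathrm{KL}\big(R^b_\xi(x,\cdot)\,\|\,R^0_\xi(x,\cdot)\big).$$

For a vector $b$, the measures and kernels are products over coordinates, and $I,J_\xi,H_\xi$ are sums. On the cube $\{\pm1\}^d$, a scalar parameter denotes a constant vector.

### 1.1 Proof of Theorem 1

*Proof.* Let $\Lambda_0$ and $\Delta=O(\Lambda^{5/6})$ be as in Lemma 1 below. We show that, for every $\Lambda\ge\Lambda_0$,

$$\mathbb E_{\rm null}[t\wedge1]\ge\tfrac14\big(\mathbb P_{\rm alt}(t\ge\tau)-Ke^{-\Lambda}\big)\,e^{-\Delta}\min\{\tau e^{-\theta\Lambda},e^{-\zeta\Lambda}\}.\tag{2}$$

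The theorem follows by taking $\Lambda=\Lambda_0+\log(2K/a)$.

**Step 1: reduce to log-linear components on the cube.** Draw independent $X_j^+\sim\mu_1$ and $X_j^-\sim\mu_{-1}$ for $j\le d$. If an independent sign with mean $m$ selects one of $X_j^+$ and $X_j^-$, the selected value has law $\mu_m$. Given all the $X_j^\pm$, the threshold is a sum of $K$ nonnegative product functions of the selecting signs. Inequality (2) is preserved by averaging, so it suffices to treat the binary model.

Adding a small constant to every factor makes each component log-linear and only increases $t$. Letting this constant tend to zero, we may assume that $t=\sum_kt_k$ with every $t_k$ log-linear.

**Step 2: move the covered signals onto the nulls.** Apply Lemma 1 to each $t_k$, obtaining a set $G_k$ and kernels $T^k_\pm$. Put

$$M_\xi(z)=\sum_k\ \sum_{x:\,t(x)\ge\tau}\nu_0(x)\frac{t_k(x)}{t(x)}\,T^k_\xi(x,z).$$

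The weights $t_k(x)/t(x)$ sum to one. Property (i), applied on $\bigcap_kG_k$, gives

$$\sum_{\xi,z}M_\xi(z)\ge\tfrac12\big(\nu_0(t\ge\tau)-Ke^{-\Lambda}\big).$$

**Step 3: bound the moved mass in two ways.** Property (ii) and $\nu_0R_\xi^0=\nu_{\xi\varepsilon}$ give

$$M_\xi(z)\le e^{\zeta\Lambda+\Delta}\nu_{\xi\varepsilon}(z).$$

Property (iii) and $t(x)\ge\tau$ give

$$M_\xi(z)\le\tau^{-1}e^{\theta\Lambda+\Delta}\nu_{\xi\varepsilon}(z)\,t(z).$$

Use the first bound where $t(z)\ge1$ and the second elsewhere. Then

$$\nu_{\xi\varepsilon}(z)\,(t(z)\wedge1)\ge M_\xi(z)\,e^{-\Delta}\min\{\tau e^{-\theta\Lambda},e^{-\zeta\Lambda}\}.$$

Summed over $\xi$ and $z$, the left side is $2\mathbb E_{\rm null}[t\wedge1]$. This proves (2). □

### 1.2 Proof of Theorem 2

*Proof.* It suffices to treat one test fold, conditionally on the training fold. All bounds below are uniform in the learned threshold. The test fold contains $N_1=(1+o_P(1))N\pi/2$ alternatives, and an alternative p-value equals $N^{-r+o_P(1)}$.

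Let $V(\gamma)$ and $V'(\gamma)$ be the contributions of the nulls to $\mathrm D(\gamma)$ and $\widehat{\mathrm{FD}}(\gamma)$. Both have mean

$$m(\gamma)=\tfrac N2(1-\pi)\,\mathbb E_{\rm null}[\gamma t\wedge1].$$

Each is a multiple of an empirical distribution function. Hence $V/m$ and $V'/m$ are martingales as $\gamma$ decreases, with variance at most $1/m$. By Doob's inequality, for $W\in\{V,V'\}$,

$$\mathbb P\Big(\sup_{\gamma\ge\gamma_0}\Big|\frac{W(\gamma)}{m(\gamma)}-1\Big|>u\Big)\le\frac1{u^2m(\gamma_0)}.\tag{3}$$

**Step 1: prove (a).** Fix $a\in(0,1)$ and $0<\eta<\beta-\beta^*$. Put $\tau=N^{-r-\eta}$ and

$$\gamma_0=\inf\{\gamma:\mathbb P_{\rm alt}(\gamma t\ge\tau)\ge a\}\in(0,\infty].$$

An alternative rejected at some $\gamma<\gamma_0$ either has $P_i<\tau$ or has its covariate in $\bigcup_{\gamma<\gamma_0}\{\gamma t\ge\tau\}$. This increasing union has probability at most $a$. So, uniformly over $\gamma<\gamma_0$, at most a fraction $a+o_P(1)$ of the alternatives is rejected.

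If $\gamma_0<\infty$, the infimum is attained by right-continuity. Theorem 1 then gives

$$\mathbb E_{\rm null}[\gamma_0t\wedge1]\ge N^{-\beta^*-\eta-o(1)},$$

so $m(\gamma_0)/(N\pi)\to\infty$. By (3), uniformly over $\gamma\ge\gamma_0$,

$$\frac{\widehat{\mathrm{FD}}(\gamma)}{\mathrm D(\gamma)}\ge\frac{V'(\gamma)}{V(\gamma)+N_1}=1-o_P(1).$$

With probability tending to one, no such $\gamma$ is feasible. Since $a$ was arbitrary, (a) follows.

**Step 2: give a sufficient condition for full power.** Suppose that $t>0$ and that, for some $\eta>0$,

$$\mathbb P_{\rm alt}\big(N^{-r+\eta}\le t\le\tfrac12\big)\to1,\qquad \mathbb E_{\rm null}[t\wedge1]=o(N^{-\beta}).\tag{4}$$

At $\gamma=1$, the number of true discoveries is $(1-o_P(1))N_1$ and $\widehat{\mathrm{FD}}=o_P(N_1)$. Thus $\gamma=1$ is feasible with probability tending to one, and $\mathrm{TPP}\to1$.

Choose $\gamma_0$ with $m(\gamma_0)=\sqrt{N\pi}$. For $\gamma\le\gamma_0$ we have $V(\gamma)=o_P(N_1)$. For feasible $\gamma\ge\gamma_0$, (3) gives $V(\gamma)\le(\alpha+o_P(1))\mathrm D(\gamma)$. Hence $\mathrm{FDP}\le\alpha+o_P(1)$. It remains to construct thresholds that satisfy (4).

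**Step 3: prove (c).** Put $S=\sum_jx_j$ and $\lambda=\sqrt{\log N/d}$. For alternatives, $S=O_P(\sqrt d)$. Both thresholds are then $N^{-o_P(1)}$, and both are at most $1/e$.

For a null with sign $\xi$, Hoeffding's inequality gives $\xi S\ge\varepsilon d/2$ except with probability $e^{-\varepsilon^2d/8}$. When $\xi S\ge\varepsilon d/2$, the two thresholds are at most $e^{-\varepsilon^2d/4}$ and $e^{-\varepsilon\sqrt{d\log N}/2}$. All three quantities are smaller than any power of $N$, so (4) holds.

**Step 4: prove (b) when $\beta<r+\theta\kappa$.** Put $\tau=N^{-r+\eta}$ with $\eta$ small. If $\kappa=0$, take $t=\tau$. Otherwise let $K=\lfloor N^\kappa\rfloor$ and $q=1-\varepsilon^2$, and fix a small $b>0$. Let $\ell$ be the largest even integer with $\ell(b^2/2+b^3)\le\kappa\log N$. For large $N$ we have $\ell\le d$.

Divide the first $\ell$ coordinates into pairs. Draw independent vectors $u_1,\dots,u_K$, each equal to $(1,-1)$ or $(-1,1)$ on every pair by independent fair choices, and zero elsewhere. Set

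$$t(x)=\tau\sum_{k\le K}\exp\Big(\frac bq\big(\langle u_k,x\rangle-b\ell\big)\Big).$$

An alternative $x$ has $(1/4+o_P(1))\ell$ pairs with unequal entries. By Cramér's theorem, given $x$, each event $\langle u_k,x\rangle\ge b\ell$ has probability $\exp(-\ell I(2b)/4+o_P(\ell))$. For small $b$,

$$I(2b)/4=b^2/2+O(b^4)<b^2/2+b^3.$$

So one of the $K$ events occurs, and $t(x)\ge\tau$, with probability tending to one. By averaging, we can fix vectors $u_k$ for which this remains true.

Subadditivity of $y\mapsto y^q$ gives

$$\mathbb E_{\rm alt}\,t^q\le\tau^qK(\cosh b)^\ell e^{-\ell b^2}\le\tau^qKe^{-\ell b^2/2}=\tau^qN^{O(b)}.$$

Thus $t\le1/2$ with probability tending to one when $\eta$ and $b$ are small.

Under either null class, each pair contributes a factor $\cosh^2(b/q)-\varepsilon^2\sinh^2(b/q)$ to the mean of a component. Therefore

$$\mathbb E_{\rm null}\,t=\tau K\big(1+q\sinh^2(b/q)\big)^{\ell/2}e^{-\ell b^2/q}=\tau K e^{-\ell b^2/(2q)+O(\ell b^4)}=N^{-r-\theta\kappa+\eta+O(b)}.$$

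This gives (4) for small $\eta$ and $b$.

**Step 5: prove (b) when $\beta<\zeta\kappa$.** Fix a small $\eta<\min\{\kappa,r/2\}$. Let $K=\lfloor N^\kappa\rfloor$ and $\ell=\lfloor(\kappa-\eta)\log_2N\rfloor$. Draw $K$ independent lists $A_k$, each of $\ell$ independent uniform indices in $\{1,\dots,d\}$. Let $Y(x)$ count the lists on which $x$ is identically $-1$. With $S$ and $\lambda$ as in Step 3, set

$$t(x)=N^{-r/2}e^{\lambda S}\,Y(x).$$

If a fraction $\phi$ of the entries of $x$ equals $-1$, then $Y(x)\sim\mathrm{Bin}(K,\phi^\ell)$. We check the three classes.

- For alternatives, $\phi=1/2+o_P(1)$. Hence $Y=N^{\eta+o_P(1)}$ and $t=N^{-r/2+\eta+o_P(1)}$.
- For nulls with $\xi=-1$, the bounds of Step 3 and $Y\le K$ make the mean of $t\wedge1$ smaller than any power of $N$.
- For nulls with $\xi=+1$, we have $\phi\le(1-\varepsilon)/2+(\log N/d)^{1/4}$ except with probability $e^{-2\sqrt{d\log N}}$. Hence $t>0$ has probability at most $K((1-\varepsilon)/2)^\ell N^{o(1)}=N^{\eta-\zeta(\kappa-\eta)+o(1)}$.

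For small $\eta$, Markov's inequality gives fixed lists for which (4) holds. Finally, replace the indicator for $A_k$ by $\exp(-L\sum_{j\in A_k}(1+x_j))$. The cube is finite, so (4) persists when $L=L_N$ is large enough. The resulting threshold is a sum of $K$ log-linear functions. □

### 1.3 Proof of Proposition 1

*Proof.* We use the one-bit case of Borell's inequality [12,13] with exponents $0$ and $q=1-\varepsilon^2$. It states that every $f:\{\pm1\}\to[0,\infty)$ satisfies

$$\big(\mathbb E_{\nu_\varepsilon}f\cdot\mathbb E_{\nu_{-\varepsilon}}f\big)^{1/2}\ge\big(\mathbb E_{\nu_0}f^q\big)^{1/q}.$$

In the binary model, multiply over coordinates and apply the AM-GM inequality. This gives $\mathbb E_{\rm alt}\,t_k^q\le(\mathbb E_{\rm null}\,t_k)^q$ for each component. Hence

$$\mathbb E_{\rm alt}\,t^q\le\sum_k(\mathbb E_{\rm null}\,t_k)^q\le K^{1-q}(\mathbb E_{\rm null}\,t)^q.$$

The conditioning in Section 1.1 and Jensen's inequality extend this to the general model. Since $(1-q)/q=\theta$, the first claim follows.

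For the second claim, the power of $t$ is $W=\mathbb E_{\rm alt}\,t^c$. The constraint reads $\mathbb E_{\rm null}\,t\le AW$, where $A=\alpha\pi/((1-\alpha)(1-\pi))$. Since $c\le q$, we get $W\le(K^\theta AW)^c$. Thus $W\le1\wedge(K^\theta A)^{c/(1-c)}$. The best constant threshold has power $1\wedge A^{c/(1-c)}$. □

### 1.4 Lemma 1 with proof

**Lemma 1.** *(Transport for one component) There are positive constants $C,\Lambda_0$, depending only on $\varepsilon\in(0,1/2]$, with the following property. Let $f(x)=\exp(w_0+\langle w,x\rangle)$ on $\{\pm1\}^d$, let $\Lambda\ge\Lambda_0$, and put $\Delta=C\Lambda^{5/6}$. Then there are a set $G$ with $\nu_0(G^c)\le e^{-\Lambda}$ and nonnegative kernels $T_+,T_-$ such that:*

*(i) $\sum_{\xi,z}T_\xi(x,z)\ge1/2$ for all $x\in G$;*

*(ii) $T_\xi(x,z)\le e^{\zeta\Lambda+\Delta}R^0_\xi(x,z)$ for all $\xi,x,z$;*

*(iii) $\sum_x\nu_0(x)f(x)T_\xi(x,z)\le e^{\theta\Lambda+\Delta}\nu_{\xi\varepsilon}(z)f(z)$ for all $\xi,z$.*

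*Proof.* Implied constants depend only on $\varepsilon$, and $\Lambda_0$ is taken sufficiently large. Put

$$\rho=\Lambda^{-2/3},\qquad s=\lceil\Lambda^{3/4}\rceil,\qquad n_*=2\lceil\Lambda^{3/2}\rceil,\qquad \ell=s+\lceil2\sqrt{n_*}\rceil+1.$$

**Step 1: split the coordinates into a head and a tail.** Relabel so that $|w_1|\ge\dots\ge|w_d|$, and let $\sigma_j=(\sum_{i\ge j}w_i^2)^{1/2}$. Let $n\ge0$ be the largest integer at most $d\wedge n_*$ such that $|w_j|>\rho\sigma_j$ for all $j\le n$. The first $n$ coordinates form the *head*, and the rest form the *tail*.

Let $v_j=0$ on the head and $v_j=w_j/\sigma_{n+1}$ on the tail. If the tail is empty or has zero weight, take $v=0$. Otherwise $\|v\|_2=1$.

Call the tail *regular* if $\|v\|_\infty\le\rho$. If it is irregular, then $n=n_*$, and $\sigma_{j+1}^2\le(1-\rho^2)\sigma_j^2$ for $j\le n$. In that case

$$\sigma_{n+1}\le e^{-\rho^2n/4}\sigma_{n/2}\le\rho^{-1}e^{-\rho^2n/4}|w_{n/2}|\le|w_{n/2}|/\Lambda.\tag{5}$$

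Cut the head into consecutive *blocks* of $s$ coordinates, the last possibly shorter. Cut each block into at most two *groups* according to the sign of $w_j$.

**Step 2: fit a product measure to each point.** Let $G_0$ be the set of $x$ with

$$|\langle v,x\rangle|\le2\sqrt\Lambda,\qquad\Big|\sum_jv_j^2x_j\Big|\le2\sqrt\Lambda\,\|v\|_\infty.$$

By Hoeffding's inequality, $\nu_0(G_0^c)\le4e^{-2\Lambda}$. For $x\in G_0$, define a vector $b=b(x)$ as follows.

- On the head, $b_j$ is the average of $x$ over the group containing $j$.
- On the tail, $b_j=\lambda v_j$. Here $\lambda=\lceil\langle v,x\rangle+2/\varepsilon\rceil$ if the tail is regular, and $\lambda=0$ otherwise.

Then $\lambda=O(\sqrt\Lambda)$, and on the tail $|b_j|=O(\Lambda^{-1/6})\le1/2$. There are $O(\Lambda^{3/4})$ groups, each with at most $s+1$ possible averages. So the set $\mathcal B=\{b(x):x\in G_0\}$ satisfies $\log|\mathcal B|=O(\Lambda^{3/4}\log\Lambda)$.

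Let $G$ consist of those $x\in G_0$ for which

$$\nu_b(x)\le2|\mathcal B|e^\Lambda\nu_0(x)\quad\text{for all }b\in\mathcal B.\tag{6}$$

Markov's inequality and a union bound give $\nu_0(G^c)\le4e^{-2\Lambda}+e^{-\Lambda}/2\le e^{-\Lambda}$.

**Step 3: control the likelihood ratios.** Fix $x\in G$ and let $b=b(x)$. Draw $y^+\sim R^b_+(x,\cdot)$ and $y^-\sim R^b_-(x,\cdot)$ independently. We claim that, for some $\Delta_1=O(\Lambda^{5/6})$ depending only on $\varepsilon$ and $\Lambda$,

$$\Big|\log\frac{\nu_b(x)}{\nu_0(x)}-I(b)\Big|\le\Delta_1,\tag{7}$$

and that with probability at least $7/8$, for both signs $\xi$,

$$\log\frac{R^b_\xi(x,y^\xi)}{R^0_\xi(x,y^\xi)}\le H_\xi(b)+\Delta_1,\qquad \log\frac{\nu_{b^\xi}(y^\xi)}{\nu_{\xi\varepsilon}(y^\xi)}\le J_\xi(b)+\Delta_1.\tag{8}$$

Each of these logarithms is a sum of independent terms $\varphi(b_j,x_j,y_j)$. Let $m(b_j,x_j)$ be the mean of a term. Its average $\bar m(b_j)$ over $x_j\sim\nu_{b_j}$ is $I(b_j)$, $H_\xi(b_j)$ or $J_\xi(b_j)$, respectively.

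In a head group, the empirical law of the $x_j$ is exactly $\nu_{b_j}$. Hence $\sum m(b_j,x_j)=\sum\bar m(b_j)$ over the group. For the same reason, the average second moment over the group is a combination, with weights at most one, of at most four quantities $p\log^2(p/p')$. Here $p$ and $p'$ are probabilities with $p'\ge\varepsilon/2$, so this average is $O(1)$. The head therefore contributes variance $O(n)$.

On the tail, $\varphi$ and $m$ are smooth in $b_j\in[-1/2,1/2]$ and vanish at $b_j=0$. So the tail contributes variance $O(\sum_{j>n} b_j^2)=O(\Lambda)$. Since $m$ is an affine function of $x_j$, there are constants $c_1,c_2$ such that

$$m(b_j,x_j)-\bar m(b_j)=(x_j-b_j)\big(c_1b_j+c_2b_j^2+O(|b_j|^3)\big).$$

The sum over the tail is zero if $v=0$ or the tail is irregular. Otherwise it equals

$$c_1\lambda\big(\langle v,x\rangle-\lambda\big)+c_2\lambda^2\sum_jv_j^2x_j+O(|\lambda|^3\rho)=O(\Lambda^{5/6}).$$

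This proves (7), whose terms are not random. The total variance is $O(\Lambda^{3/2})$, so Chebyshev's inequality proves (8). Combining (6) and (7), we also obtain

$$I(b)\le\Lambda+O(\Lambda^{5/6}).\tag{9}$$

**Step 4: keep the component from decreasing.** Coordinate $j$ can change only in $y^{-x_j}$. It does so with probability $\varepsilon(1-b_jx_j)$, independently across $j$. Call this a *flip*. A flip contributes $-2w_jx_j$ to $\langle w,y^++y^--2x\rangle$. Call a head flip *helpful* or *harmful* according to whether this contribution is positive or negative.

Cancel the first $\ell$ harmful flips in the head, or all of them if there are fewer. Denote the resulting points by $z^+$ and $z^-$. We show that, with probability at least $13/16$,

$$f(z^+)f(z^-)\ge f(x)^2.\tag{10}$$

Equivalently, we show that $\langle w,z^++z^--2x\rangle\ge0$.

*The head.* Let $U_k$ and $V_k$ count the helpful and harmful flips among the first $k\le n$ coordinates, before cancellation. In a group of size $s'$ with average $b_j$, each kind of flip has expected count $s'\varepsilon(1-b_j^2)/2$. Hence $|\mathbb E(V_k-U_k)|\le s$ for every $k$. Also $\mathrm{Var}(V_n-U_n)\le n/4$. By Kolmogorov's inequality, with probability at least $15/16$,

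$$V_k-U_k\le\ell-1\quad\text{for all }k\le n.$$

On this event, the net count after cancellation, $S_k=U_k-(V_k-\ell)_+$, is at least $U_k\wedge1$. If $n\ge1$, summation by parts shows that the head contributes

$$2\sum_{k<n}\big(|w_k|-|w_{k+1}|\big)S_k+2|w_n|S_n.$$

This is nonnegative, and it is at least $2|w_j|$ whenever there is a helpful flip at $j$.

*The tail.* If $v=0$, the tail contributes nothing. Otherwise it contributes $\sigma_{n+1}Z$, where

$$Z=\langle v,y^++y^--2x\rangle,\qquad \mathbb EZ=2\varepsilon\big(\lambda-\langle v,x\rangle\big),\qquad\mathrm{Var}\,Z\le1.$$

With probability at least $15/16$, we have $Z\ge\mathbb EZ-4$. For a regular tail this gives $Z\ge0$, and (10) follows.

For an irregular tail it gives $Z\ge-2\sqrt\Lambda-4$. Since $\sum_jb_j^2\le2I(b)$, the expected number of helpful flips among the first $n/2$ coordinates is at least

$$\frac\varepsilon2\Big(\frac n2-s-2I(b)\Big).$$

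By (9) this is at least 3, so such a flip occurs with probability at least $1-e^{-3}\ge15/16$. By (5), the head then contributes at least $2\Lambda\sigma_{n+1}$, which outweighs the tail. This proves (10).

**Step 5: define the kernels.** Let $\mathcal E$ be the event that (8) and (10) hold. Its probability is at least $11/16$. By Lemma 2, $J_+(b)+J_-(b)\le2(1+\theta)I(b)$. Together with (10), this shows that on $\mathcal E$ some sign $\xi$ satisfies

$$f(x)\le f(z^\xi)\exp\big((1+\theta)I(b)-J_\xi(b)\big).\tag{11}$$

Select such a sign. For $x\in G$, let $T_\xi(x,z)$ be the probability that $\mathcal E$ occurs, $\xi$ is selected, and $z^\xi=z$. For $x\notin G$, put $T_\xi(x,z)=0$. Property (i) is immediate.

Let $\mathcal N(z)$ be the set of points that differ from $z$ only on the head, in at most $\ell$ coordinates. Then $|\mathcal N(z)|\le(n+1)^\ell=\exp(O(\Lambda^{5/6}))$, and $z^\xi=z$ implies $y^\xi\in\mathcal N(z)$.

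For (ii), cancelling a flip in $y^\xi$ multiplies $R^0_\xi(x,\cdot)$ by $(1-\varepsilon)/\varepsilon\ge1$. The first bound in (8) therefore gives

$$T_\xi(x,z)\le|\mathcal N(z)|\,e^{H_\xi(b)+\Delta_1}R^0_\xi(x,z).$$

Lemma 2 gives $H_\xi(b)\le\zeta I(b)$, and (9) completes the proof of (ii).

For (iii), fix a value $b$ taken on $G$. Let $\mathcal N_b(z)$ contain the points of $\mathcal N(z)$ that satisfy the second bound in (8). By (7) and (11),

$$\sum_{x\in G:\,b(x)=b}\nu_0(x)f(x)T_\xi(x,z)\le f(z)\,e^{\theta I(b)-J_\xi(b)+\Delta_1}\sum_{y\in\mathcal N_b(z)}\ \sum_x\nu_b(x)R^b_\xi(x,y).$$

The innermost sum equals $\nu_{b^\xi}(y)$, which is at most $e^{J_\xi(b)+\Delta_1}\nu_{\xi\varepsilon}(y)$. Moreover $\nu_{\xi\varepsilon}(y)\le3^\ell\nu_{\xi\varepsilon}(z)$, because $(1+\varepsilon)/(1-\varepsilon)\le3$. So the right side is at most

$$3^\ell|\mathcal N(z)|\,e^{\theta I(b)+2\Delta_1}\,\nu_{\xi\varepsilon}(z)f(z).$$

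Applying (9) and summing over the at most $|\mathcal B|$ values of $b$ gives (iii). □

### 1.5 Lemma 2 with proof

**Lemma 2.** *(Two inequalities for one kernel) For $\varepsilon\in(0,1/2]$ and $b\in[-1,1]$,*

$$\tfrac12\big(J_+(b)+J_-(b)\big)\le(1+\theta)I(b),\qquad H_\pm(b)\le\zeta I(b).$$

*Proof.* For the first inequality, symmetry and continuity allow us to take $b\in[0,1)$. Direct calculation gives

$$\nu_{b^\xi}(x)=\nu_b(x)\big(1+\xi\varepsilon(x-b)\big),\qquad\nu_{\xi\varepsilon}(x)=\nu_0(x)(1+\xi\varepsilon x).$$

Regard $\xi$ as a fair sign, and apply the chain rule to $(x,\xi)$, taking $x$ first. This yields

$$\tfrac12(J_++J_-)-I=\frac{1+b}2\,\mathrm{KL}(\nu_{\varepsilon(1-b)}\|\nu_\varepsilon)+\frac{1-b}2\,\mathrm{KL}(\nu_{\varepsilon(1+b)}\|\nu_\varepsilon).$$

The map $m\mapsto\mathrm{KL}(\nu_m\|\nu_{m_0})$ has second derivative $1/(1-m^2)$. Put $p=\varepsilon^2\le1/4$. By Taylor's formula, the right side equals

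$$pb^2\int_0^1(1-u)\left[\frac{(1+b)/2}{1-p(1-ub)^2}+\frac{(1-b)/2}{1-p(1+ub)^2}\right]du,$$

while

$$I(b)=b^2\int_0^1\frac{1-u}{1-u^2b^2}\,du.$$

Write $v=ub$. Since $\theta=p/(1-p)$, it suffices to bound the bracket by $1/((1-p)(1-v^2))$. The second denominator in the bracket is the smaller one, so replacing $b$ by $v$ in the numerators can only increase the bracket. The result is $A/B$, where

$$A=1-p(1+3v^2),\qquad B=1-2p(1+v^2)+p^2(1-v^2)^2>0.$$

The required bound follows from the identity

$$B-(1-p)(1-v^2)A=v^2\big[(1-v^2)(1-p-4p^2)+v^2(1-4p)\big],$$

whose right side is nonnegative for $p\le1/4$.

For the second inequality, $H_+(b)=H_-(-b)$, so we treat $H_-$. We have $H_-(b)=\frac{1+b}2\psi(b)\le\psi(b)$, where

$$\psi(b)=\mathrm{KL}\big(\mathrm{Bern}(\varepsilon(1-b))\,\|\,\mathrm{Bern}(\varepsilon)\big).$$

Let $F=\zeta I-\psi$. Then $F(0)=F'(0)=F(1)=0$, and

$$F''(b)=\frac1{1-b^2}\Big(\zeta-\frac{\varepsilon(1+b)}{1-\varepsilon+\varepsilon b}\Big).$$

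The factor in parentheses is nonincreasing in $b$, because $\varepsilon\le1/2$. It is nonnegative at $0$, since otherwise $F(1)<0$. So there is $b_0\in[0,1]$ such that $F$ is convex on $[-1,b_0]$ and concave on $[b_0,1]$. The double zero at $0$ gives $F\ge0$ on the first interval. The nonnegative endpoint values then give $F\ge0$ on the second. □
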